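\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Tcal}{\mathcal{T}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ov}{ov}

\begin{document}

\title{Submodular Approximation of $\alpha$-submodular Functions: \\ the Optimal Factor is $n^{1/3 \pm o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nondecreasing set function is $\alpha$-submodular if enlarging a set never increases a marginal gain by more than a factor $1/(1-\alpha)$. For small $\alpha$, such functions can be maximized almost as well as submodular ones, which suggests that they might be submodular functions up to a small distortion.
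We determine how large this distortion can be. On a ground set of size $n$ and for every fixed $\alpha \in (0,1)$, the best factor within which all $\alpha$-submodular functions can be approximated by submodular functions is $n^{1/3 \pm o(1)}$.
Our main result is the lower bound. Its exponent does not depend on $\alpha$: it remains $1/3$ for $\alpha = n^{-o(1)}$, and the factor is still polynomial for $\alpha = n^{-1/200}$. A short argument gives the matching upper bound.
As a consequence, $\alpha$-submodular functions are polynomially separated from approximately submodular functions and from differences of submodular functions with dominated marginal gains.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Many objectives in feature selection, experimental design, link recommendation and combinatorial auctions have returns that diminish only approximately. A common way to express this is to require that the marginal gain of an element with respect to a set be at least $1-\alpha$ times its marginal gain with respect to any superset~\cite{lehmann,bogunovic,gatmiry}. Such functions are called $\alpha$-submodular or weakly DR-submodular, and the smallest valid $\alpha$ is their generalized curvature. Guarantees for submodular maximization degrade gradually with $\alpha$. Under a matroid constraint, Gatmiry and Gomez Rodriguez~\cite{gatmiry} proved that the greedy algorithm has ratio $(1-\alpha)/(2-\alpha)$, and later algorithms approach $1-e^{-(1-\alpha)}$ (see~\cite{fu}).

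A second relaxation, due to Horel and Singer~\cite{horel}, asks instead that the values of the function be within a factor $1 \pm \varepsilon$ of those of a submodular function. Gatmiry and Gomez Rodriguez showed that this does not imply $\alpha$-submodularity for any $\alpha<1$. They also gave a general source of $\alpha$-submodular functions, namely differences $F_1 - F_2$ of nondecreasing submodular functions in which each marginal gain of $F_2$ is at most $\alpha$ times that of $F_1$. Every such difference is within a factor $1/(1-\alpha)$ of the submodular function $F_1$. This raises the reverse question: \emph{how close to a submodular function must an $\alpha$-submodular function be?}

Let $D(n,\alpha)$ be the worst-case multiplicative distance on a ground set of size $n$. Our results are as follows.
\begin{itemize}
\item[(i)] We prove that $D(n,\alpha) \geq n^{1/3-o(1)}$ whenever $\alpha \geq n^{-o(1)}$, and that $D(n,\alpha) \geq n^{\Omega(1)}$ whenever $\alpha \geq n^{-1/200}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
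\item[(ii)] We show that the exponent is exact: $D(n,\alpha) = O(n^{1/3}\log^3 n)$ for every fixed $\alpha<1$ (Theorem~\ref{thm:upper}). The exponent therefore jumps from $0$ to $1/3$ as soon as $\alpha$ is positive, and then stays constant.
\item[(iii)] We derive consequences for approximate submodularity, for differences of submodular functions, and for the transfer of linear inequalities from submodular to $\alpha$-submodular functions (Section~\ref{sec:applications}).
\end{itemize}

The closest earlier work concerns additive errors. An approximately modular function is within a constant of a modular one~\cite{kalton,feige}. For functions that satisfy the submodular inequalities up to an additive error of $1$, Chierichetti, Dasgupta and Kumar~\cite{chierichetti} bound the additive distance between $\Omega(\sqrt n)$ and $O(n^2)$. Their $\Omega(\sqrt n)$ example is not monotone and takes exponentially large negative values, so it does not apply here. The multiplicative distance to submodularity has been studied for cost functions from network design~\cite{bohm}, and distances between subclasses of submodular functions in~\cite{devanur}. An upper bound of $\tilde O(\sqrt n)$ on $D(n,\alpha)$ for fixed $\alpha$ follows from ellipsoidal approximation~\cite{goemans,badanidiyuru}. We are not aware of a published lower bound that grows with $n$. The exponent $1/3$ also appears in the lower bound of Balcan and Harvey~\cite{balcan} for learning. Their functions are matroid rank functions, and thus have distance $1$ in our sense.

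\xhdr{Notation}
The ground set is $\Vcal$, with $|\Vcal| = n$, and $[p] = \{1,\ldots,p\}$. All set functions vanish on the empty set. We write $S+v$ for $S \cup \{v\}$ and $\rho_v(S) = F(S+v)-F(S)$ for the marginal gains of $F$.

\section{Preliminaries}
\label{sec:preliminaries}
We first define the two notions that we compare. We then settle the case of very small $\alpha$ and describe the device with which we build $\alpha$-submodular functions.

\begin{definition}
A nondecreasing set function $F$ is $\alpha$-submodular if, for all $S \subseteq S' \subseteq \Vcal$ and $v \notin S'$,
\begin{equation} \label{eq:alpha}
\rho_v(S) \geq (1-\alpha)\,\rho_v(S').
\end{equation}
\end{definition}
Adding the elements of $A \setminus B$ one at a time gives
\begin{equation} \label{eq:alphasets}
F(A) - F(A \cap B) \geq (1-\alpha)\,[F(A \cup B) - F(B)].
\end{equation}
This derivation uses Eq.~\ref{eq:alpha} only for $S'+v \subseteq A \cup B$.

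\begin{definition}
The submodularity gap $\gap(F)$ is the smallest $D \geq 1$ such that $G \leq F \leq D\,G$ for some submodular function $G$. We let $D(n,\alpha)$ be the supremum of $\gap(F)$ over all $\alpha$-submodular functions on $n$ elements.
\end{definition}
We may take $G$ to be nondecreasing, since $S \mapsto \min_{S' \supseteq S} G(S')$ is submodular and satisfies the same bounds.

The gap is small when $\alpha$ is well below $1/n$. The argument is a multiplicative version of the one in~\cite{chierichetti}.
\begin{proposition} \label{prop:small}
If $\alpha n < 1$, then $D(n,\alpha) \leq 1/(1-\alpha n)$.
\end{proposition}
\begin{proof}
Let $G(S) = (1-\alpha|S|)F(S)$. For distinct $v,w \notin S$, the quantity $G(S+v+w)-G(S+v)-G(S+w)+G(S)$ equals
\[
(1-\alpha|S|-\alpha)\,[\rho_v(S+w)-\rho_v(S)] - \alpha\,[F(S+v+w)-F(S)].
\]
The first term is at most $\alpha\rho_v(S+w)$, so the expression is nonpositive and $G$ is submodular.
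\end{proof}

The next proposition turns a sequence of functions with interlacing marginal gains into one function that satisfies Eq.~\ref{eq:alpha}. No member of the sequence needs to be close to submodular.
\begin{proposition} \label{prop:mixture}
Let $0<\alpha<1$, let $f_1,\ldots,f_T$ be set functions with marginal gains in $[0,1]$, and define their $\alpha$-mixture as the convex combination
\[
\bar f(S) = (1-\alpha)^T |S| + \sum_{t=1}^{T} \alpha(1-\alpha)^{T-t} f_t(S).
\]
Suppose that $S \subseteq S'$ and $v \notin S'$ satisfy
\begin{equation} \label{eq:interlace}
f_{t+1}(S'+v) + f_t(S) \leq f_t(S+v) + f_{t+1}(S') \qquad \text{for all } 1 \leq t < T.
\end{equation}
Then $\bar f$ satisfies Eq.~\ref{eq:alpha} for $S$, $S'$ and $v$.
\end{proposition}
\begin{proof}
Put $f_t(S) = |S|$ for $t \leq 0$. Then $\bar f = \sum_{t \leq T} \alpha(1-\alpha)^{T-t} f_t$ and Eq.~\ref{eq:interlace} holds for all integers $t<T$. Hence
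\[
(1-\alpha)[\bar f(S'+v)-\bar f(S')] \leq \sum_{t \leq T-1} \alpha(1-\alpha)^{T-t}[f_t(S+v)-f_t(S)] \leq \bar f(S+v)-\bar f(S). \qedhere
\]
\end{proof}

\xhdr{Remarks}
We use the following standard bounds. Suppose that each of $a$ trials succeeds with probability at most $x$ given the earlier ones. Then at least $z$ of them succeed with probability at most $(eax/z)^z$ if $z \geq ax$, and at most $(ax)^z$ if $ax \leq 1$. A binomial variable with mean $\nu$ is below $(1-\eta)\nu$ with probability at most $e^{-\eta^2\nu/2}$.

\section{Approximation Bounds}
\label{sec:bounds}
In this section, we first construct $\alpha$-submodular functions with gap $n^{1/3-o(1)}$. We then show that no larger exponent is possible.

\subsection{Lower bound}
\begin{theorem} \label{thm:lower}
Let $n \geq 3$, $0<\alpha<1$, $T = \lceil (\ln n)/\alpha \rceil$ and $\ell = \lceil 10\,T \ln n \rceil + 2$. Then, for every integer $d \geq 1$,
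\[
D(n,\alpha) \geq n^{\frac{d}{3d+2}}\; \ell^{-26d}.
\]
\end{theorem}

The proof starts from the following lemma, which is proven in Appendix~\ref{app:key}. It gives a function with small curvature and gap close to $p$, but on a ground set that is exponentially large in $p$.

\begin{lemma} \label{lem:key}
Let $p \geq 2$, $\ell \geq 10$ and $N \geq p$ be integers, and put $\gamma = p^{-1/(\ell-2)}$ and $\tau = \ell^{15}$. There exist a finite set $\Ucal$, a partition of $\Ucal$ into \emph{high sets} of size $p$, a list of nonempty \emph{low sets} of size at most $p$, and a set function $\Phi$ on $\Ucal$ with the following properties.
\begin{itemize}
\item[(a)] Adding a new element to a set increases $\Phi$ by at least $1/p$. Moreover, whenever $|X \cup X'| \leq N$,
\[
\Phi(X)-\Phi(X \cap X') \geq \gamma\,[\Phi(X \cup X')-\Phi(X')].
\]
\item[(b)] $\Phi(A) \leq \tau$ for every low set $A$, and $\Phi(X) \geq |X \cap B|$ for every $X$ and every high set $B$.
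\item[(c)] For every nondecreasing submodular $g$ on $\Ucal$, the average of $g$ over the high sets is at most $32\ell^2$ times its average over the list of low sets.
\item[(d)] Both $|\Ucal|$ and the length $\lambda$ of the list are at most $\exp(p\,\ell^{10}\ln N)$.
\end{itemize}
\end{lemma}

We stack $d$ layers of this construction, so that an element of one layer stands for a low set of the layer below. The gap grows to about $W = p^d$, while the number of bits needed to name a low set stays small compared with $W$. This allows us to map the whole structure at random into a ground set of size about $W^3$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p = \lfloor n^{1/(3d+2)}/\ell^4 \rfloor$. If $p<2$, the claimed bound is below $1$, so assume $p \geq 2$. Put $W = p^d$ and $N = 2^{d+3}W^2 \leq n$, and apply Lemma~\ref{lem:key}. Let $\epsilon = 1-\gamma$ and $\mu = 1+5\epsilon$. Since $\epsilon \leq (\ln p)/(\ell-2)$ and $d \ln p \leq \ln n$, we have $dT\epsilon \leq 1/10$. Therefore
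\begin{equation} \label{eq:parameters}
\gamma \geq 0.9, \qquad \gamma\mu \geq 1, \qquad \gamma(\mu-1) \geq 4\epsilon, \qquad \mu^{dT} \leq 2.
\end{equation}
Let $\Phi^*(X) = \Phi(X)+\tau$ for $X \neq \emptyset$, and $\Phi^*(\emptyset)=0$. This function also satisfies (a). If $A$ is a low set, $X \neq \emptyset$ and $|X \cup A| \leq N$, then
\begin{equation} \label{eq:discount}
\Phi^*(A) \leq 2\tau \qquad\text{and}\qquad \Phi^*(X \cup A)-\Phi^*(X) \leq \Phi(A)/\gamma \leq \Phi^*(A)-\tau/2.
\end{equation}

\xhdr{Step 1: a tower of copies}
We define structures $\Tcal_d, \Tcal_{d-1},\ldots,\Tcal_1$. The structure $\Tcal_j$ consists of \emph{items} in layers $j,\ldots,d$. Each layer is a disjoint union of copies of $\Ucal$, called \emph{boxes}. Each item $y$ in a layer $i>j$ has a set $A_y$ of \emph{children}, which is a low set in a box of layer $i-1$. Layer $j$ is also partitioned into the \emph{high sets of $\Tcal_j$}, each of size $p^{d-j+1}$.

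Let $\Tcal_d$ be a single box with its high sets. Given $\Tcal_{j+1}$, with $I_{j+1}$ items, put $J = (2N\lambda I_{j+1})^6$. Layer $j$ of $\Tcal_j$ consists of $J$ \emph{stacks}, each with $p^{d-j}$ numbered boxes. For each stack and each high set $B$ of $\Ucal$, the union of the copies of $B$ in that stack is a high set of $\Tcal_j$. The upper layers consist of $J^2$ disjoint copies of $\Tcal_{j+1}$. Each high set $\{y_1,\ldots,y_{p^{d-j}}\}$ of each copy chooses a stack and an entry $A$ of the list of low sets. The children of $y_i$ are then the copy of $A$ in the $i$-th box of that stack. We fix the choices so that:
\begin{itemize}
\item[(T1)] each of the $J\lambda$ possible choices is made at least half as often as the average;
\item[(T2)] any $a$ high sets that come from $c \leq N$ copies choose at least $a-3c$ distinct stacks.
\end{itemize}
Independent uniform choices achieve this with positive probability. The average in (T1) is at least $\sqrt J$, so (T1) fails with probability at most $J^2e^{-\sqrt J/8} < 1/2$. For (T2), fix $c$ copies and reveal the choices of all their high sets, of which there are at most $NI_{j+1}$. A violation requires $3c$ of these choices to repeat an earlier stack. So (T2) fails with probability at most $\sum_{c \geq 1} J^{2c}(N^2I_{j+1}^2/J)^{3c} < 1/2$.

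If $I_{j+1}$, $N$, $\lambda$ and $|\Ucal|$ are at most $e^x$ with $x \geq 3$, then $J \leq e^{20x}$ and $I_j \leq e^{50x}$. By (d), the number $I = I_1$ of items of $\Tcal_1$ thus satisfies $\ln I \leq 50^d p\,\ell^{11}$. We put $b = \lceil 4p\ln I \rceil$ and note that
\begin{equation} \label{eq:size}
30\,bNW \leq 1200 \cdot 100^d\,\ell^{11}p^{3d+2} \leq (\ell^4p)^{3d+2} \leq n.
\end{equation}

\xhdr{Step 2: the cost of a closed set}
A set $X$ of items is \emph{closed} if it contains the children of its members. We write $X_j$ for its part in layer $j$, with $X_{d+1}=\emptyset$. A \emph{source} of $X$ is a member that is not a child of any member, and $r(X)$ is the number of sources. A closed set of $\Tcal_1$ is the closure of its sources, so
\begin{equation} \label{eq:sources}
|X_1| \leq p^{d-1}r(X) \qquad\text{and}\qquad |X| \leq 2p^{d-1}r(X).
\end{equation}
For $t \in [T]$, define weights $u_{j,t} = b\,(12\tau)^{j-1}\mu^{j(T-t)}$ and
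\[
\Gamma_j(X) = \sum_{\text{boxes } \beta \text{ of layer } j} \Phi^*(X \cap \beta) \;-\! \sum_{y \in X_{j+1}} \Phi^*(A_y), \qquad
\delta_{j,t}(X) = \sum_{i=j}^{d} u_{i,t}\,\Gamma_i(X).
\]
Thus an item that is paid for in its own layer earns a refund for its children. The refunds never make the cost negative: we claim that, for every closed $X \subseteq \Tcal_j$ with $|X| \leq N$ and every high set $B$ of $\Tcal_j$,
\begin{equation} \label{eq:positive}
\delta_{j,t}(X) \geq \max\Big\{ \tfrac12\,\delta_{j+1,t}(X),\;\; u_{j,t}\,r(X)/p,\;\; u_{j,t}\,|X \cap B| \Big\}.
\end{equation}

We drop the index $t$ and use downward induction. For $j=d$, the claim follows from (a) and (b). Let $j<d$, and consider the high sets of the copies of $\Tcal_{j+1}$ that meet $X$. There are at most $N$ of them. By (T2) and Hall's theorem, we can assign each of them either to its stack or to its copy, so that each stack receives at most one and each copy at most three. Call $y \in X_{j+1}$ \emph{main} if its high set is assigned to its stack.

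The value $\delta_{j+1}(X)$ is a sum over the copies, and the induction hypothesis applies to each term. Hence at most $3\delta_{j+1}(X)/u_{j+1}$ items of $X_{j+1}$ are not main. Since $u_{j+1} \geq 12\tau u_j$, their values $\Phi^*(A_y)$ sum to at most $\delta_{j+1}(X)/(2u_j)$. A box $\beta$ of layer $j$ contains the children of at most one main item. Let $A_\beta$ be this set of children, or $\emptyset$ if there is none, and put $e_\beta = \Phi^*(X \cap \beta)-\Phi^*(A_\beta)$. Then
\[
\delta_j(X) \geq \tfrac12\,\delta_{j+1}(X) + u_j \sum_\beta e_\beta .
\]
By (a), $e_\beta \geq |(X \cap \beta)\setminus A_\beta|/p$. This gives the first bound in Eq.~\ref{eq:positive}. It also gives the second, because the sum accounts for the sources in layer $j$ and $\frac12\delta_{j+1}(X)$ accounts for the others. Finally, the stack that contains $B$ holds the children of at most $\delta_{j+1}(X)/u_{j+1}$ main items. Summing (b) over its boxes yields $|X \cap B| \leq \sum_\beta e_\beta + 2\tau\delta_{j+1}(X)/u_{j+1}$, and the third bound follows.

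From now on, closed sets lie in $\Tcal_1$. For $|X| \leq N$, summing Eq.~\ref{eq:positive} over the copies of $\Tcal_j$ shows that $0 \leq \delta_{j+1,t}(X) \leq 2\delta_{j,t}(X)$ for all $j$. The numbers $c_j = \mu^{j(T-t)}$ are nondecreasing in $j$ and lie in $[1,2]$, and $\delta_{1,t} = c_1\delta_{1,T}+\sum_{j \geq 2}(c_j-c_{j-1})\delta_{j,T}$. Therefore
\begin{equation} \label{eq:comparable}
\delta_{1,T}(X) \leq \delta_{1,t}(X) \leq 2^d\,\delta_{1,T}(X).
\end{equation}

We record one more estimate. Let $Y$ and $X'$ be closed, with $|Y \cup X'| \leq N$. For a box $\beta$, let $n_\beta$ be the number of items of $Y \setminus X'$ whose children lie in $\beta$. Put $z_\beta = n_\beta$ if $X'$ meets $\beta$, and $z_\beta = \max\{n_\beta-1,0\}$ otherwise. Let $z_j(Y,X')$ be the sum of $z_\beta$ over the boxes of layer $j$. If $Y$ has no source in layer $j$, then
\begin{equation} \label{eq:conflicts}
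\Gamma_j(Y \cup X')-\Gamma_j(X') \leq -\tfrac{\tau}{2}\,z_j(Y,X') \leq 0.
\end{equation}
Indeed, layer $j$ of $Y \cup X'$ arises from $X'_j$ by adding the sets $A_y$ with $y \in Y_{j+1}\setminus X'$, one at a time. An addition to an empty box costs exactly the refund $\Phi^*(A_y)$. By Eq.~\ref{eq:discount}, each of the other $z_j(Y,X')$ additions costs at least $\tau/2$ less than its refund.

\xhdr{Step 3: the function}
For each item of layer $1$, draw $b$ independent uniform points of $\Vcal$. For a closed set $X$, let $\pi(X) \subseteq \Vcal$ be the set of points drawn for $X_1$, and let $\ov(X) = b|X_1|-|\pi(X)|$ be the number of repeated draws. We fix the points so that
\begin{equation} \label{eq:overlap}
\ov(X) \leq \frac{b\,r(X)}{2p} \qquad \text{for all closed } X \text{ with } |X| \leq 2N.
\end{equation}
To see that this is possible, consider such a set with $r \geq 1$ sources and put $z = br/(2p)$. Each of its $b|X_1|$ draws is repeated with probability at most $b|X_1|/n$. By Eqs.~\ref{eq:sources} and~\ref{eq:size}, $e\,b^2|X_1|^2/(nz) \leq 4e\,bNW/n \leq 1/e$. So $X$ violates Eq.~\ref{eq:overlap} with probability at most $e^{-z} \leq I^{-2r}$. There are at most $I^r$ closed sets with $r$ sources, and $\sum_{r \geq 1} I^{-r}<1$.

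For $S \subseteq \Vcal$ and $t \in [T]$, define
\[
H_t(X,S) = \delta_{1,t}(X) + |S \cup \pi(X)| - b|X_1|, \qquad f_t(S) = \min\{H_t(X,S) : X \text{ closed},\ |X| \leq N\}.
\]
We have $H_t(X,S) = \delta_{1,t}(X)-\ov(X)+|S \setminus \pi(X)|$. By Eqs.~\ref{eq:positive} and~\ref{eq:overlap},
\begin{equation} \label{eq:sandwich}
\tfrac12\,\delta_{1,t}(X)+|S \setminus \pi(X)| \leq H_t(X,S) \leq \delta_{1,t}(X)+|S \setminus \pi(X)|.
\end{equation}
Hence $f_t(\emptyset)=0$, and the marginal gains of $f_t$ lie in $[0,1]$. By Eq.~\ref{eq:comparable}, $f_T \leq f_t \leq 2^{d+1}f_T$. Let $\bar f \geq f_T$ be the $\alpha$-mixture of $f_1,\ldots,f_T$, and define
\[
F(S) = \min\{\bar f(S),\; bW/4\}.
\]

\xhdr{Step 4: $F$ is $\alpha$-submodular}
Let $S \subseteq S'$ and $v \notin S'$. If $\bar f(S') \geq bW/4$, then $\rho_v(S')=0$ and Eq.~\ref{eq:alpha} holds. Otherwise, $\rho_v(S) = \min\{\bar f(S+v)-\bar f(S),\, bW/4-\bar f(S)\}$, and likewise for $S'$. By Proposition~\ref{prop:mixture}, it then suffices to prove Eq.~\ref{eq:interlace}.

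Let $X$ attain $f_t(S+v)$ and let $X'$ attain $f_{t+1}(S')$. Both values are at most $2^{d+1}(bW/4+1) \leq 2^dbW$. By Eqs.~\ref{eq:sandwich} and~\ref{eq:positive}, both sets have at most $2^{d+1}pW$ sources. By Eq.~\ref{eq:sources}, both have size at most $N/2$. We may therefore use $X \cup X'$ for $f_{t+1}(S'+v)$ and $X \cap X'$ for $f_t(S)$. The term $|S \cup \pi(X)|-b|X_1|$ is submodular in the pair $(X,S)$. It remains to prove that
\begin{equation} \label{eq:goal}
\sum_{j=1}^d u_j a'_j \leq \sum_{j=1}^d \mu^j u_j a_j,
\end{equation}
where $u_j = u_{j,t+1}$, $a_j = \Gamma_j(X)-\Gamma_j(X \cap X')$ and $a'_j = \Gamma_j(X \cup X')-\Gamma_j(X')$. Write $z_j = z_j(X,X')$, and note that $z_d=0$.

First, we show that
\begin{equation} \label{eq:error}
a_j \geq \gamma a'_j - 2\epsilon\tau z_j.
\end{equation}
A box $\beta$ of layer $j$ contributes $x-\sigma$ to $a_j$ and $x'-\sigma$ to $a'_j$. Here $x$ and $x'$ are the two increments of $\Phi^*$ in $\beta$, and $\sigma$ is the sum of the refunds of the $n_\beta$ items of $X \setminus X'$ with children in $\beta$. We need $x-\gamma x' \geq \epsilon(\sigma-2\tau z_\beta)$. If $z_\beta = n_\beta$, the left side is nonnegative by (a) and the right side is nonpositive. Otherwise $X'$ misses $\beta$ and $z_\beta = n_\beta-1$. Then $x = x' \geq \Phi^*(A_y) \geq \sigma-2\tau z_\beta$ for any one of these items $y$, which is again enough.

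Second, we show that the sums $E_j = \sum_{i \geq j} u_ia'_i$ satisfy
\begin{equation} \label{eq:slack}
E_1 \geq 0 \qquad\text{and}\qquad E_{j+1} \geq \tfrac{\tau}{2}\,u_jz_j \quad (1 \leq j<d).
\end{equation}
Enlarging $X'$ cannot increase $|S' \cup \pi(X')|-b|X'_1|$. Since $X'$ is a minimizer, every closed $Y \subseteq X$ thus satisfies $\delta_{1,t+1}(Y \cup X') - \delta_{1,t+1}(X') \geq 0$. Taking $Y=X$ gives $E_1 \geq 0$. Now let $Y$ be the closure of $X_{j+1} \cup \dots \cup X_d$. The layers above $j$ contribute $E_{j+1}$ to this difference. By Eq.~\ref{eq:conflicts}, layer $j$ contributes at most $-\frac{\tau}{2}u_jz_j$ and the lower layers contribute at most $0$. This proves Eq.~\ref{eq:slack}.

Finally, Eq.~\ref{eq:error} and summation by parts give
\[
\sum_{j=1}^d \mu^ju_ja_j \;\geq\; \gamma\mu E_1 + \sum_{j=1}^{d-1}\mu^j\big[\gamma(\mu-1)E_{j+1}-2\epsilon\tau u_jz_j\big] \;\geq\; E_1,
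\]
where the last inequality uses Eqs.~\ref{eq:parameters} and~\ref{eq:slack}. This is Eq.~\ref{eq:goal}.

\xhdr{Step 5: the gap of $F$}
Let $B$ be a high set of $\Tcal_1$, so that $|B|=W$. For a closed set $X$ with $|X| \leq N$, the set $X \cup B$ is closed and has at most $r(X)+W$ sources. By Eqs.~\ref{eq:overlap} and~\ref{eq:positive},
\[
H_t(X,\pi(B)) = \delta_{1,t}(X)+b|B \setminus X|-\ov(X \cup B) \geq \tfrac12\,\delta_{1,t}(X)+b|B \setminus X|-\frac{bW}{2p} \geq \frac{bW}{4}.
\]
Thus $F(\pi(B)) = bW/4$.

Next, let $Y$ be the closure of a low set $A$ in a box of layer $d$. Then $|Y| \leq 2W \leq N$ and $|\pi(Y)| \leq bW$. Eq.~\ref{eq:conflicts} with $X'=\emptyset$ gives $f_t(\pi(Y)) \leq u_{d,t}\Phi^*(A) \leq 4\tau b(12\tau)^{d-1}$. Since $(1-\alpha)^T \leq 1/n \leq 1/W$, we obtain
\begin{equation} \label{eq:low}
F(\pi(Y)) \leq 5\tau b\,(12\tau)^{d-1}.
\end{equation}

Now let $G$ be nondecreasing and submodular, with $G \leq F \leq DG$. For any set $X$ of items, let $g(X)$ be the value of $G$ at the image under $\pi$ of the closure of $X$. Both operations preserve unions, so $g$ is nondecreasing and submodular. Let $s_j$ be the average of $g$ over the high sets of all copies of $\Tcal_j$.

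For a stack, apply (c) to the function that maps $X \subseteq \Ucal$ to the value of $g$ at the union of the copies of $X$ in that stack. At a low set $A$, this function equals $g(B')$ for every high set $B'$ that chose this stack and $A$. By (T1), it follows that $s_j \leq 64\ell^2 s_{j+1}$ for $j<d$. Applying (c) once more in layer $d$ and using Eq.~\ref{eq:low}, we conclude that
\[
\frac{bW}{4D} \leq s_1 \leq (64\ell^2)^d \cdot 5\tau b\,(12\tau)^{d-1}.
\]
Hence $D \geq (p/(1280\,\ell^{17}))^d \geq (p/\ell^{21})^d$. Since $p \geq n^{1/(3d+2)}/\ell^5$, the theorem follows.
\end{proof}

\begin{corollary} \label{cor:lower}
For $1/\sqrt n \leq \alpha<1$ and large $n$,
\[
D(n,\alpha) \geq n^{1/3}\exp\Big(-O\Big(\sqrt{\ln n \cdot \ln\tfrac{\ln n}{\alpha}}\,\Big)\Big).
\]
Moreover, $D(n,n^{-a}) \geq n^{1/5-26a-o(1)}$ for every fixed $a>0$.
\end{corollary}
\begin{proof}
We have $\ell = O((\ln n)^2/\alpha)$ and $\frac{d}{3d+2} \geq \frac13-\frac{2}{9d}$. Take $d = \lceil\sqrt{\ln n/\ln \ell}\,\rceil$ for the first bound and $d=1$ for the second.
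\end{proof}

\xhdr{Remarks}
The proof uses three known ideas. Costs of the form ``points minus relations'', together with sets whose cost cannot be lowered by enlarging them, go back to Hrushovski~\cite{hrushovski}. The comparison of two minimizers through their union and intersection is due to Topkis~\cite{topkis}. The use of nearly disjoint random sets, an overlap correction and a truncation in Step 3 follows Balcan and Harvey~\cite{balcan}. In those works, these tools produce submodular functions. Here they produce the interlacing sequences required by Proposition~\ref{prop:mixture}.

\subsection{Upper bound}
The next theorem shows that the exponent in Corollary~\ref{cor:lower} cannot be improved.
\begin{theorem} \label{thm:upper}
Let $n \geq 2$ and $\kappa = 1-\alpha > 0$. Then $D(n,\alpha) = O\big(\kappa^{-2}\,n^{1/3}\log^3(n/\kappa)\big)$.
\end{theorem}
\begin{proof}
Let $F$ be $\alpha$-submodular and put $L = 4n^{1/3}/\kappa$. For $\xi>0$ and $k \in [n]$, call $B$ a \emph{$(\xi,k)$-set} if $|B|=k$ and $F(B') \geq \xi|B'|$ for all $B' \subseteq B$. We first construct a nonnegative submodular function $g_{\xi,k}$ such that
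\begin{equation} \label{eq:scale}
g_{\xi,k} \leq \min\{F,\, n\xi\}, \qquad g_{\xi,k}(S)=0 \text{ if } F(S)<\frac{\xi}{L}, \qquad g_{\xi,k}(B) \geq \frac{\xi k}{4L} \text{ for all $(\xi,k)$-sets } B.
\end{equation}

Starting from $\Vcal$, repeatedly remove a set $A$ with $F(A) < \frac{\xi}{L}\min\{|A|,k\}$. Let $A_1,A_2,\ldots$ be the removed sets and let $V_0$ be what remains. The function $g_0(S) = \frac{\xi}{L}\min\{|S \cap V_0|,k\}$ is submodular and satisfies $g_0 \leq F$.

Call $v$ \emph{cheap} for a set $X$ if $\rho_v(Y)<\kappa\xi/2$ for some $Y \subseteq X$. In particular, the members of $X$ are cheap for $X$. Select each $A_i$ independently with probability $\sigma = \min\{1,\kappa kL/(8n)\}$. Let $X$ be the union of the selected sets, and let $C_i$ consist of the members of $A_i$ that are not cheap for the union of the selected sets with index below $i$. Let $g_1(S)$ be $\kappa\xi/2$ times the number of selected indices $i$ with $S \cap C_i \neq \emptyset$. This random function is submodular. It satisfies $g_1 \leq F$: if we pick one element from each such $S \cap C_i$ and add these elements in the order of $i$, each has marginal gain at least $\kappa\xi/2$.

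Put $g_{\xi,k} = (g_0+\mathbb{E}g_1)/2$. The nonzero values of $g_0$ and $g_1$ lie in $[\xi/L, n\xi]$, which gives the first two properties in Eq.~\ref{eq:scale}. Let $B$ be a $(\xi,k)$-set. If $|B \cap V_0| \geq k/2$, then $g_0$ gives the third property, so assume otherwise. By Eq.~\ref{eq:alphasets},
\[
\mathbb{E}F(X) \leq \frac{\sigma}{\kappa}\sum_i F(A_i) \leq \frac{\sigma\xi n}{\kappa L} \leq \frac{\xi k}{8}.
\]
Let $B'$ consist of the members of $B$ that are cheap for $X$. Then $\xi|B'| \leq F(X \cup B') \leq F(X)+\xi|B'|/2$, so $\mathbb{E}|B'| \leq k/4$. This rules out $\sigma=1$, for which $B' \supseteq B \setminus V_0$. The set $C_i$ contains $(B \cap A_i) \setminus B'$ and is independent of whether $A_i$ is selected. Hence the selected sets $C_i$ contain at least $\sigma k/4$ elements of $B$ in expectation. Each of them contains at most $F(A_i)/\xi<k/L$ elements of $B$. Therefore
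\[
\mathbb{E}g_1(B) \geq \frac{\kappa\xi}{2}\cdot\frac{\sigma k}{4}\cdot\frac{L}{k} = \frac{\kappa^2L^2}{64n}\,\xi k \geq \frac{\xi k}{L},
\]
which completes the proof of Eq.~\ref{eq:scale}.

Let $G$ be the sum of $g_{\xi,k}$ over all $\xi \in \{2^i : i \in \mathbb{Z}\}$ and all powers of two $k \in [n]$. It vanishes wherever $F$ does, so fix $S$ with $F(S)>0$. For each $k$, the terms with $\xi \leq F(S)/n$ sum to at most $2F(S)$, and those with $\xi>LF(S)$ vanish. Thus $G(S) = O(\log^2(n/\kappa))\,F(S)$.

Conversely, order $S$ and let $y_v$ be the marginal gain of $v$ with respect to its predecessors. Then $\sum_{v \in S} y_v = F(S)$, and $F(B') \geq \kappa\sum_{v \in B'}y_v$ for all $B' \subseteq S$. For some $k$, the $k$-th largest $y_v$ is at least $F(S)/(k(1+\ln n))$. After rounding down to powers of two, we find in $S$ a $(\xi,k)$-set with $\xi k \geq \kappa F(S)/(4(1+\ln n))$. Since $G$ is nondecreasing, $G(S) \geq \kappa F(S)/(16L(1+\ln n))$. Rescaling $G$ proves the theorem.
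\end{proof}

\begin{corollary} \label{cor:tight}
If $\min\{\alpha,1-\alpha\} \geq n^{-o(1)}$, and in particular if $\alpha \in (0,1)$ is fixed, then $D(n,\alpha) = n^{1/3 \pm o(1)}$.
\end{corollary}

\section{Applications}
\label{sec:applications}
In this section, $\alpha \in (0,1)$ is fixed and $F$ is the function of Theorem~\ref{thm:lower}, with $d$ chosen so that $\gap(F) \geq n^{1/3-o(1)}$.

\xhdr{Approximately submodular functions}
A function $F$ is $\varepsilon$-approximately submodular if $(1-\varepsilon)G \leq F \leq (1+\varepsilon)G$ for some submodular $G$~\cite{horel}. For $\varepsilon<1$, this implies $\gap(F) \leq 2/(1-\varepsilon)$. Our function therefore requires $\varepsilon \geq 1-n^{-1/3+o(1)}$. By Theorem~\ref{thm:upper}, some $\varepsilon = 1-n^{-1/3-o(1)}$ suffices for all $\alpha$-submodular functions. This completes the comparison of the two notions begun in~\cite{gatmiry}.

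\xhdr{Differences of submodular functions}
Suppose that $F = F_1-F_2$, where $F_1$ and $F_2$ are nondecreasing and submodular and each marginal gain of $F_2$ is at most $\beta$ times that of $F_1$. Then $(1-\beta)F_1 \leq F \leq F_1$, so $\beta \geq 1-n^{-1/3+o(1)}$. The sufficient condition for $\alpha$-submodularity in~\cite{gatmiry} is thus far from necessary. On a function whose generalized curvature is an arbitrarily small constant, the best bound it certifies can tend to $1$ at a polynomial rate.

\xhdr{Transfer of inequalities}
Consider an inequality $\sum_S x_SG(S) \leq \sum_S y_SG(S)$ with nonnegative coefficients that holds for all nondecreasing submodular $G$. Some such inequalities, for example subadditivity, hold for $\alpha$-submodular functions after the right side is multiplied by a constant that depends only on $\alpha$. By Theorem~\ref{thm:upper}, all of them hold with a factor $O(n^{1/3}\log^3 n)$. The chain of averages in Step 5 is an inequality of this form for which a factor $n^{1/3-o(1)}$ is necessary.

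\section{Conclusions}
\label{sec:conclusions}
We have shown that the worst-case distance from $\alpha$-submodular functions to submodular functions is $n^{1/3 \pm o(1)}$ for every fixed $\alpha \in (0,1)$. The constant-factor guarantees for maximizing these functions therefore cannot be explained by a nearby submodular function.

Several questions remain open. By Proposition~\ref{prop:small} and Corollary~\ref{cor:lower}, the gap for $\alpha = n^{-a}$ tends to $1$ if $a>1$ and is polynomial if $a<1/130$. We do not know where the transition occurs, and we have not optimized the latter constant. We also do not know whether the $n^{o(1)}$ loss in the lower bound can be made polylogarithmic. Finally, our examples are probabilistic and have a large gap only for very large $n$, so small explicit examples would be of interest.

\appendix
\section{Proof of Lemma~\ref{lem:key}} \label{app:key}
A submodular function that is small on the transversals of a $p \times p$ grid is also small on its columns. We chain this implication through $\ell$ levels, by making each column a transversal of a grid at the next level. If many grids are treated at once, a submodular function loses only a factor $1+O(1/\ell)$ per level. An interlacing sequence, in contrast, can be made to follow the chain at a speed of one level per function. Apart from the symbols in the statement of the lemma, the notation of this appendix is local.

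\subsection{The construction}
Let
\[
k = \ell^2, \qquad K = 6\ell^3, \qquad \Lambda = 4K\ell, \qquad M = 2Np^{\ell}, \qquad m = M^{64p\ell^3}, \qquad q = m^{2k+1}.
\]
Take a complete $q$-ary tree whose leaves are at level $1$ and whose root is at level $\ell$, the \emph{top} level. Its nodes are called \emph{worlds}. There are at most $q^\ell \leq m^{3\ell^3}$ of them. Each world has $m$ numbered \emph{grids}, and each grid has $p$ numbered \emph{columns}. A column is a sequence of $p$ elements of $\Ucal$. A \emph{line} of a grid $w$ is a pair $(w,x)$ with $x \in [p]^p$. It stands for the sequence whose $i$-th entry is the $x_i$-th entry of column $i$ of $w$. Each world thus has $mp^p \leq m^2$ lines. When a line or column is used as a set, we mean its set of entries.

The entries of the top grids are pairwise distinct, and they form the set $\Ucal$ of size $mp^2$. Each column of a grid below the top is a uniformly random line of the parent world, chosen independently. The high sets are the columns of the top grids. The low sets are the lines of the grids of level $1$. Both $|\Ucal|$ and $\lambda$ are at most $m^{3\ell^3}$, and $\ln M \leq (\ell+2)\ln N$. This gives property (d).

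For each column of a grid $v$ that was chosen to be a line of $w$, draw an edge from $v$ to $w$. Every entry of that column belongs to a top grid that is reached by a directed path starting with this edge. A set of grids is \emph{closed} if no edge leaves it. The \emph{cone} of a grid is the smallest closed set containing it.

Let $Z$ be any set of grids, let $Z_s$ be its part at level $s$, and let $c(Z)$ be the number of worlds that it meets. A \emph{source} of $Z$ is a member with no incoming edge from $Z$. For each other member, designate one incoming edge from $Z$ as a \emph{tree edge}. All remaining edges with tail in $Z$ are \emph{surplus} edges, including those that leave $Z$. Let $r_s(Z)$ count the sources at level $s$ and let $h_s(Z)$ count the surplus edges with head at level $s$. Their sums over $s$ are $r(Z)$ and $h(Z)$. With $Z_0 = \emptyset$, we have
\begin{equation} \label{eq:euler}
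r_s(Z)-h_s(Z) = |Z_s|-p\,|Z_{s-1}|,
\end{equation}
so this difference is additive over disjoint sets of grids.

\begin{lemma} \label{lem:random}
The columns can be chosen so that the following hold.
\begin{itemize}
\item[(P1)] Fix a world above level $1$, a number $j \leq k$, distinct column positions $\omega_1,\ldots,\omega_j \in [m]\times[p]$, and any $j$-tuple of lines of that world. In at least a fraction $(1-1/\ell)(mp^p)^{-j}$ of its child worlds, the columns at these positions are these lines.
\item[(P2)] Every closed set $Z$ with $|Z| \leq M$ satisfies $h(Z) \leq \big(1+\frac{1}{8\ell^3}\big)r(Z)+Kc(Z)$.
\end{itemize}
\end{lemma}
\begin{proof}
Each count in (P1) is binomial with mean at least $q/m^{2k} = m$, and there are at most $m^{3\ell^3}$ counts. So (P1) fails with probability at most $m^{3\ell^3}e^{-m/(2\ell^2)}<1/2$.

For (P2), fix $c \leq M$ worlds and $r$ grids in them. There are at most $m^{3\ell^3c}(Mm)^r$ ways to do so. Starting from these grids, reveal the edges of the reached grids one at a time, and stop if more than $M$ grids have been reached. At most $Mp \leq M^2$ edges are revealed, and each leads to a previously reached grid with conditional probability at most $M/m$. If the fixed grids are the sources of their closure $Z$ and $|Z| \leq M$, then exactly $h(Z)$ edges do so. Hence (P2) fails with probability at most
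\[
\sum_{r,c \geq 1} m^{3\ell^3c}(Mm)^r\Big(\frac{M^3}{m}\Big)^{(1+1/(8\ell^3))r+Kc} \leq \sum_{r,c \geq 1} M^{-r}m^{-c} < \frac12 .
\]
Here we used $m^{1/(8\ell^3)} \geq M^8$ and $M^3/m \leq m^{-2/3}$.
\end{proof}
We fix such a choice for the rest of the proof.

\subsection{Submodular functions on the construction}
We now prove property (c). Let $g$ be nondecreasing and submodular. For a column $C = (e_1,\ldots,e_p)$ and any set $X$,
\begin{equation} \label{eq:hybrid}
\frac1p\sum_{i=1}^p g(X+e_i) \geq \frac1p\,g(X \cup C)+\Big(1-\frac1p\Big)g(X).
\end{equation}
This standard inequality also underlies the lower bound in~\cite{chierichetti}. Given some columns, apply it to them one at a time. It shows that taking one independent uniform entry from each column yields at least the expected value of keeping each whole column independently with probability $1/p$.

Let $a_s(j)$ be the expected value of $g$ on the union of $j$ independent uniform lines of one uniform world of level $s$. By submodularity, $a_s$ is concave. Hence $a_s(j) \geq (j/k)\,a_s(k)$ for $0 \leq j \leq k$.

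Let $s<\ell$. With probability at least $1-k^2/m$, the $k$ lines in the definition of $a_s(k)$ lie in distinct grids. Condition on the indices of these grids. The lines then take one independent uniform entry from each of $kp$ columns. By Eq.~\ref{eq:hybrid}, we may instead keep each of these columns with probability $1/p$. The number $J$ of kept columns has mean $k$ and variance at most $k$, so $\mathbb{E}\min\{J,k\} \geq k-\sqrt k/2$. Condition on the kept positions and retain $j = \min\{J,k\}$ of them. By (P1), the average of $g$ on their union, over the worlds of level $s$, is at least $(1-1/\ell)\,a_{s+1}(j)$. Therefore
\[
a_s(k) \geq \Big(1-\frac{k^2}{m}\Big)\Big(1-\frac1\ell\Big)\Big(1-\frac{1}{2\ell}\Big)a_{s+1}(k) \geq \Big(1-\frac2\ell\Big)a_{s+1}(k).
\]
It follows that $a_\ell(1) \leq a_\ell(k) \leq e^3a_1(k) \leq e^3\ell^2a_1(1)$, and $a_1(1)$ is the average of $g$ over the low sets.

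Finally, apply Eq.~\ref{eq:hybrid} in a uniform top grid. At least one column is kept with probability at least $1-1/e$, and a uniformly chosen kept column is then a uniform high set. So $a_\ell(1)$ is at least $1-1/e$ times the average of $g$ over the high sets. Property (c) follows, since $e^3/(1-1/e)<32$.

\subsection{Certificates}
For a closed set $Z$ and a \emph{stage} $t \in [\ell-2]$, define
\begin{gather*}
P(Z) = r(Z)-h(Z)+Kc(Z), \qquad R(Z) = \sum_{s=1}^{\ell}\sum_{i \leq s}\big(r_i(Z)-h_i(Z)\big)+\Lambda c(Z), \\
C_t(Z) = 8\Lambda\big[4\ell^3P(Z)+(\ell-t)R(Z)\big].
\end{gather*}
These functions are submodular on closed sets, by Eq.~\ref{eq:euler} and because $c$ is submodular.

A \emph{certificate} at stage $t$ is a pair $(Z,U)$, where $Z$ is closed, $|Z| \leq M$, and $U$ is a set of lines of grids in $Z_{t+1}$. The \emph{lines of the certificate} are the members of $U$ and the columns of the grids in $Z_t$. All of them are lines of grids in $Z_{t+1}$. The certificate \emph{covers} their union $Q(Z,U)$. For $X \subseteq \Ucal$, let
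\[
\varphi_t(X) = \min_{(Z,U)} \; C_t(Z)+\Lambda|U|+|X \setminus Q(Z,U)|,
\]
where the minimum is over the certificates at stage $t$.

For closed sets $Z$ and $Z'$, we say that $Z$ is \emph{sparse over} $Z'$ if every closed $Y \subseteq Z$ satisfies
\begin{equation} \label{eq:sparse}
h(Y \setminus Z') \leq \Big(1+\frac{1}{4\ell}\Big)\,r(Y \setminus Z')+3K\big[c(Y \cup Z')-c(Z')\big].
\end{equation}

\begin{lemma} \label{lem:sparse}
Let $(Z,U)$ be a certificate at stage $t$ such that $Z$ is sparse over $Z'$. Put $\Delta = Z \setminus Z'$, and let $u$ be the number of members of $U$ that are lines of grids in $\Delta$. Then:
\begin{itemize}
\item[(i)] $R(Z \cup Z')-R(Z') \geq \frac12\max\{r(\Delta),h(\Delta)\}$.
\item[(ii)] The lines of the certificate that are lines of grids in $\Delta$ contain at most $(\Lambda+1)h(\Delta)+\Lambda u$ elements of top grids of $Z'$.
\end{itemize}
\end{lemma}
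\begin{proof}
Write $r_s$, $h_s$, $r$ and $h$ for the values at $\Delta$, and put $c' = c(Z \cup Z')-c(Z')$.

(i) Let $Y$ be the closure of the members of $\Delta$ below level $s$. The set $Y \setminus Z'$ agrees with $\Delta$ below level $s$. Because $Z'$ is closed, $Y \setminus Z'$ has no source at level $s$ or above, and it has $\sum_{i \leq s}h_i$ surplus edges with head at level at most $s$. Eq.~\ref{eq:sparse} thus gives
\[
\sum_{i \leq s}(r_i-h_i) \geq r_s-\frac{r}{4\ell}-3Kc'.
\]
Summing over $s$, we get $R(Z \cup Z')-R(Z') \geq \frac34r+K\ell c'$. Eq.~\ref{eq:sparse} with $Y=Z$ gives $h \leq \frac32r+3Kc'$, and (i) follows.

(ii) For $w \in \Delta_{t+1}$, let $d(w)$ be the number of edges of $w$ that start a directed path to $Z'$. Fix one such path for each such edge. The first edge on the path that is not a tree edge of $\Delta$ is a surplus edge. Following tree edges backwards from its tail to level $t+1$ recovers the initial edge. Hence $\sum_w d(w) \leq h$.

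The same argument applies to $Y \setminus Z'$, where $Y$ is the cone of $w$. This set has one source, and $Y$ meets at most $\ell$ worlds. So Eq.~\ref{eq:sparse} gives $d(w) \leq 2+3K\ell \leq \Lambda$.

A line of $w$ has one entry per column, so it contains at most $d(w)$ elements of top grids of $Z'$. Each line of the certificate in $w$ either belongs to $U$ or corresponds to an edge from $Z$ into $w$. The tail of such an edge lies in $\Delta$, since $Z'$ is closed. The tree edges account for at most $\sum_w d(w) \leq h$ elements, the surplus edges for at most $\Lambda h$, and the members of $U$ for at most $\Lambda u$.
\end{proof}

By (P2), every closed $Z$ with $|Z| \leq M$ is sparse over $\emptyset$, and $4\ell^3P(Z) \geq -r(Z)/2$. Lemma~\ref{lem:sparse}(i) and $\ell-t \geq 2$ then give
\begin{equation} \label{eq:costlower}
C_t(Z) \geq 8\Lambda R(Z) \geq 4\Lambda\max\{r(Z),h(Z)\}.
\end{equation}
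In particular, $\varphi_t(\emptyset)=0$. The marginal gains of $\varphi_t$ lie in $[0,1]$.

\begin{lemma} \label{lem:interlace}
If $1 \leq t<\ell-2$ and $|X|,|X'| \leq N$, then
\[
\varphi_{t+1}(X \cup X')+\varphi_t(X \cap X') \leq \varphi_t(X)+\varphi_{t+1}(X').
\]
\end{lemma}
\begin{proof}
Let $(Z,U)$ attain $\varphi_t(X)$ and let $(Z',U')$ attain $\varphi_{t+1}(X')$. Let $Q$ and $Q'$ be the sets that they cover. Both values are at most $N$. By Eq.~\ref{eq:costlower}, $Z$ and $Z'$ have at most $N$ sources each, and hence at most $Np^\ell = M/2$ grids each.

We first check that $Z$ is sparse over $Z'$. For closed $Y \subseteq Z$, the pair $(Y \cup Z',U')$ is a certificate at stage $t+1$ that covers all of $Q'$. By optimality, $C_{t+1}(Y \cup Z') \geq C_{t+1}(Z')$. With $c' = c(Y \cup Z')-c(Z')$, this implies
\[
0 \leq 4\ell^3\big[r(Y \setminus Z')-h(Y \setminus Z')+Kc'\big]+\ell\big[\ell\,r(Y \setminus Z')+\Lambda c'\big],
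\]
and Eq.~\ref{eq:sparse} follows. Let $\Delta$ and $u$ be as in Lemma~\ref{lem:sparse}, and put $h = h(\Delta)$.

For $X \cup X'$, we use the certificate $(Z \cup Z',U')$ at stage $t+1$. It covers all columns of the grids in $Z_{t+1}$, so it covers all of $Q \cup Q'$.

For $X \cap X'$, we use the certificate $(Z \cap Z',U^-)$ at stage $t$. Here $U^-$ consists of those members of $U$ and those columns of grids in $\Delta_t$ that are lines of grids in $Z'$. These columns correspond to surplus edges of $\Delta$, so $|U^-| \leq |U|-u+h$. The covered set $Q^-$ contains every line of $(Z,U)$ that is a line of a grid in $Z'$. Moreover, every element of $Q'$ belongs to a top grid of $Z'$. By Lemma~\ref{lem:sparse}(ii),
\[
|(Q \cap Q')\setminus Q^-| \leq (\Lambda+1)h+\Lambda u.
\]

An elementwise check shows that
\[
|(X \cup X')\setminus(Q \cup Q')|+|(X \cap X')\setminus(Q \cap Q')| \leq |X \setminus Q|+|X' \setminus Q'|.
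\]
Since $C_t$ is submodular and $C_t-C_{t+1} = 8\Lambda R$, Lemma~\ref{lem:sparse}(i) gives
\[
C_{t+1}(Z \cup Z')+C_t(Z \cap Z') \leq C_t(Z)+C_{t+1}(Z')-4\Lambda h.
\]
Adding these estimates, the left side of the claimed inequality exceeds the right side by at most
\[
-4\Lambda h+\Lambda(h-u)+(\Lambda+1)h+\Lambda u \leq 0. \qedhere
\]
\end{proof}

\subsection{The function $\Phi$}
Let $\Phi$ be the $(1-\gamma)$-mixture of $\varphi_1,\ldots,\varphi_{\ell-2}$. The term $|X|$ has weight $\gamma^{\ell-2} = 1/p$ in this mixture, which gives the first part of (a). The second part follows from Lemma~\ref{lem:interlace}, Proposition~\ref{prop:mixture} and the derivation of Eq.~\ref{eq:alphasets}. It remains to prove (b).

Let $A$ be a line of a grid of level $1$, and let $Z$ be the cone of that grid. At every stage, the certificate $(Z,\emptyset)$ covers all of $A$. Since $r(Z)=1$ and $c(Z)=\ell$,
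\[
\varphi_t(A) \leq 8\Lambda\big[4\ell^3(1+K\ell)+\ell(\ell+\Lambda\ell)\big] \leq 6000\,\ell^{11}.
\]
Hence $\Phi(A) \leq 1+6000\,\ell^{11} \leq \tau$.

Now let $B$ be a column of a top grid $v$, and let $(Z,U)$ be a certificate at stage $t$ with $Z \neq \emptyset$. We claim that $Z$ is sparse over $\{v\}$. Let $Y \subseteq Z$ be closed and put $c' = c(Y \cup \{v\})-1$. If $c'=0$, then $Y$ has no edges. Otherwise $c(Y) \leq 2c'$, and there are two cases. If no edge of $Y$ enters $v$, then $Y \setminus \{v\}$ is closed, and (P2) gives Eq.~\ref{eq:sparse}. If some edge does, then $r(Y \setminus \{v\}) = r(Y)$ and $h(Y \setminus \{v\}) = h(Y)+1$, and (P2) applied to $Y$ gives Eq.~\ref{eq:sparse}.

The lines of the certificate are lines of grids of level $t+1<\ell$. By Lemma~\ref{lem:sparse}(ii) and Eq.~\ref{eq:costlower},
\[
|B \cap Q(Z,U)| \leq (\Lambda+1)(h(Z)+1)+\Lambda|U| \leq C_t(Z)+\Lambda|U|.
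\]
So no certificate costs less than the number of elements of $B$ that it covers. Thus $\varphi_t(X) \geq |X \cap B|$ for all $t$ and $X$, and the same bound holds for $\Phi$. This completes the proof of Lemma~\ref{lem:key}. \qed

\end{document}
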